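\documentclass[sigconf, nonacm]{acmart}

\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\Vert #1\Vert_{1,1}}
\newcommand{\runin}[1]{\par\vskip 1mm\noindent\textbf{#1.}\hspace{.5em}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the \textsc{Blink} Utility Bound via Linearization of the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textsc{Blink}, a mechanism of Zhu, Tan and Xiao for training graph neural networks under link local differential privacy, estimates the adjacency matrix $A$ of an $n$-node graph by a matrix $P$ of posterior link probabilities. Its main guarantee is $\E\norm{P-A}\le 2\norm{A}+n/(2\epsilon_d)$, where $\epsilon_d$ is the privacy budget for degrees. The original proof computes two expected posteriors explicitly and bounds them with the P\'olya--Szeg\H{o} and Cauchy--Schwarz inequalities. We replace all of these steps by one use of $x/(1+x)\le x$. The proof takes a few lines, keeps the constants, and never uses the value of the flip probability. We also show that the original statement needs a hypothesis that its proof uses tacitly, namely that no node is isolated. Our proof covers all graphs, at an additive cost of one per isolated node, and this cost is best possible.
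\end{abstract}

\maketitle

\section{Introduction}

A graph neural network (GNN) learns from the links of a graph, and these links may record relationships that users want to keep private. Under link local differential privacy (LDP), every node randomizes its list of neighbors, and an untrusted server has to rebuild the graph from the reports. Flipping each bit with a constant probability protects the links, but it creates on the order of $n^2$ false links in a sparse graph on $n$ nodes.

Zhu, Tan and Xiao~\cite{blink} overcome this with \textsc{Blink}. The server fits a prior to noisy degrees and updates it by Bayes' rule, using the flipped bits as evidence. Their main theorem \cite[Theorem~4.4]{blink} bounds the expected $\ell_1$ error of the posterior. For a sparse graph and a fixed budget, the bound is linear in $n$.

\runin{Challenges} The graph is fixed and is not drawn from the prior, so the rule that the posterior averages to the prior does not apply directly. The posterior is also a nonlinear function of the likelihoods. The proof in \cite[Appendix~A.3]{blink} therefore writes its expectation as a rational function of the prior and the flip probability, once for non-links and once for links, and bounds each function with a different inequality.

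\runin{Contribution} We prove the theorem without computing either function. On a non-link, the posterior is at most the prior plus a term of mean zero. On a link, the trivial error bound of $1$ is enough. Summing over pairs gives the result.

We also make a necessary correction. As printed, the theorem is false for some graphs with isolated nodes, because the server clips every degree up to at least $1$. We prove the printed bound for all graphs without isolated nodes, which is the case that the original proof covers. The same argument gives a corrected bound for all other graphs.

\runin{Paper organization} Section~\ref{sec:prelim} recalls the mechanism, and Section~\ref{sec:statement} recalls the bound. Section~\ref{sec:approach} states our results and compares the two proofs. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude. The proofs are written out in Appendix~\ref{sec:proofs}, and they rely on no cited result.

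\section{Preliminaries}\label{sec:prelim}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple undirected graph on $n\ge3$ nodes. Write $d_i$ for the degree of node $i$ and $n_0$ for the number of isolated nodes. For a matrix $B$, put $\norm{B}=\sum_{i,j}|B_{ij}|$. Thus $\norm{A}=\sum_i d_i$. The mechanism below is that of~\cite{blink}.

\subsection{Client-side noise injection}

A budget $\epsilon>0$ is divided into $\epsilon_d=\delta\epsilon$ and $\epsilon_a=(1-\delta)\epsilon$, where $0<\delta\le1$. Randomized response~\cite{warner} flips each entry of $A$ with probability $1/(1+e^{\epsilon_a})$, producing $\tilde A$. The Laplace mechanism~\cite{dmns} produces $\tilde d_i=d_i+l_i$, where $l_i$ has density $\frac{\epsilon_d}{2}e^{-\epsilon_d|t|}$. All the flips and all the $l_i$ are independent.

For $i\ne j$, the evidence about $A_{ij}$ is $Y_{ij}=(\tilde A_{ij},\tilde A_{ji})$. Denote its probability mass function by $q$ when $A_{ij}=1$ and by $q'$ when $A_{ij}=0$. Both are strictly positive on $\{0,1\}^2$.

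\subsection{Server-side denoising}

The server clips each $\tilde d_i$ to the interval $[1,n-2]$, obtaining $\tilde d_i^+$. Its prior is given by the $\beta$-model~\cite{cds}: $p_{ii}=0$ and
\[
p_{ij}=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}}\qquad(i\ne j).
\]
The vector $\beta\in\mathbb{R}^n$ is meant to be the maximum likelihood estimate (MLE), that is, to maximize the concave function
\[
\ell(\beta)=\sum_i\beta_i\tilde d_i^+-\sum_{i<j}\log\bigl(1+e^{\beta_i+\beta_j}\bigr).
\]
Setting the gradient to zero shows that $\beta$ is an MLE exactly when
\begin{equation}\label{eq:mle}
\sum_j p_{ij}=\tilde d_i^+\qquad\text{for all }i.
\end{equation}
The output $P$ has zero diagonal, and for $i\neq j$,
\begin{equation}\label{eq:post}
P_{ij}=\frac{p_{ij}\,q(Y_{ij})}{p_{ij}\,q(Y_{ij})+(1-p_{ij})\,q'(Y_{ij})}.
\end{equation}

\section{Problem Statement}\label{sec:statement}

Theorem~4.4 of~\cite{blink} asserts that if the server's $\beta$ is an MLE, then
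\begin{equation}\label{eq:goal}
\E\norm{P-A}\le2\norm{A}+\frac{n}{2\epsilon_d}.
\end{equation}
Here $A$ is fixed, and the expectation is over $\tilde A$ and $\tilde d$. We seek a short proof of \eqref{eq:goal} with these constants, for all budgets.

\begin{remark}
The last step of the original proof uses the bound $\tilde d_i^+\le d_i+\max(l_i,0)$. This holds if $d_i\ge1$, but it fails if $d_i=0$ and $l_i<1$. That proof thus assumes $n_0=0$. Proposition~\ref{prop:isolated} shows that the assumption cannot simply be dropped.
\end{remark}

\section{Our approach}\label{sec:approach}

Regard the posterior \eqref{eq:post} as a function of the likelihood ratio $q/q'$. It equals the prior when the ratio is $1$, and it lies below its tangent line at that point. On a non-link the ratio has mean $1$, so the tangent line averages to the prior. The expected posterior mass on all the non-links is therefore at most the total mass of the prior, which \eqref{eq:mle} determines.

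\subsection{Theoretical analysis for utility}

\begin{theorem}\label{thm:main}
Let the prior $p\in[0,1]^{n\times n}$ be a measurable function of $\tilde d$ satisfying
\begin{equation}\label{eq:mass}
\norm{p}\le\sum_i\tilde d_i^+,
\end{equation}
as it does by \eqref{eq:mle} when $\beta$ is an MLE. Then
\[
\E\norm{P-A}\le2\norm{A}+\frac{n}{2\epsilon_d}+n_0.
\]
In particular, \eqref{eq:goal} holds for every graph without isolated nodes.
\end{theorem}

Since $n_0\le n$, dividing by $n^2$ recovers \cite[Corollary~4.6]{blink}, whether or not there are isolated nodes.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $\norm{A}=O(n)$ and $\delta$ is fixed, then $n^{-2}\,\E\norm{P-A}=O(1/n+1/(n\epsilon))$.
\end{corollary}

\begin{remark}[The MLE assumption]\label{rmk:mle}
For $n\ge4$, an MLE fails to exist with positive probability. Indeed, $\tilde d^+=(n-2,n-2,1,\dots,1)$ has positive probability. For this vector, adding the first two equations in \eqref{eq:mle} and subtracting the others would give $n-2\le2p_{12}<2$. This is why we assume only \eqref{eq:mass}. A server that finds no MLE can still meet \eqref{eq:mass} with equality, by taking $p_{ij}=\sum_k\tilde d_k^+/(n(n-1))$ for $i\ne j$. If no such fallback is specified, the bound holds for $\E[\mathbf{1}_F\norm{P-A}]$, where $F$ is the event that an MLE is found. This is because $F$ depends only on $\tilde d$, and the proof treats each $\tilde d$ separately before averaging.
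\end{remark}

The next result shows that the term $n_0$ comes from the mechanism and is not a loss in our argument.

\begin{proposition}\label{prop:isolated}
For the empty graph on three nodes, an MLE always exists, and \eqref{eq:goal} fails at $\epsilon=1$, $\delta=0.9$. Moreover, even for the MLE prior, the term $n_0$ in Theorem~\ref{thm:main} cannot be replaced by $cn_0$ for any constant $c<1$.
\end{proposition}

\begin{remark}[Limitations]
Like \eqref{eq:goal}, Theorem~\ref{thm:main} does not improve as $\epsilon_a$ grows. It concerns the estimate $P$, and says nothing directly about the accuracy of a GNN trained on $P$.
\end{remark}

\subsection{Technical novelty}

We keep the outer steps of the proof in~\cite{blink}: conditioning on $\tilde d$, summing \eqref{eq:mle}, and averaging the positive part of the Laplace noise. What changes is the estimate for a single pair, which takes up most of that proof.

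For a non-link, the original proof expands $\E P_{ij}$ over the values of the evidence. It then introduces four auxiliary quantities, bounds each above and below, and applies the P\'olya--Szeg\H{o} inequality. The one line \eqref{eq:line} replaces this. For a link, the original proof makes a second expansion and applies Cauchy--Schwarz to get the error bound $1-p_{ij}$. The gain over the trivial bound $1$ is later discarded, so we omit this part altogether.

The stronger intermediate bound is not lost. Exchanging $(q,p_{ij})$ with $(q',1-p_{ij})$ turns $P_{ij}$ into $1-P_{ij}$, so our non-link estimate also gives the bound $1-p_{ij}$ on links. Furthermore, we use only that $q$ and $q'$ are positive and sum to $1$. The proof thus applies unchanged to other finite-valued randomizers with positive likelihoods.

\section{Related work}\label{sec:related}

\runin{Bayesian estimation of private links} The mechanism and the bound \eqref{eq:goal} are due to Zhu, Tan and Xiao~\cite{blink}, and theirs is the only earlier proof we know. Xu et al.~\cite{hogs} use the same Bayesian update with a prior built from noisy node features, and they analyze its privacy and running time.

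\runin{Posterior probability of the true state} Our estimate for a single pair is a case of a known principle: under the true state, the expected posterior of that state is at least its prior. See Francetich and Kreps~\cite{fk}, and Hart and Rinott \cite[Corollary~2]{hr}, who strengthen it to likelihood ratio dominance and also trace it to Mailath and Samuelson \cite[Lemma~15.4.2]{ms}. Bounding a concave function by a tangent line is the standard proof of Jensen's inequality. We claim neither idea as new. Our observation is that they remove the computations from the analysis of \textsc{Blink}.

\runin{Maximum likelihood in the $\beta$-model} Chatterjee, Diaconis and Sly~\cite{cds} study the MLE and give an iteration for computing it. Rinaldo, Petrovi\'c and Fienberg~\cite{rpf} characterize its existence through the polytope of degree sequences, and Karwa and Slavkovi\'c~\cite{ks} treat existence and estimation from privatized degrees. The example in Remark~\ref{rmk:mle} is an instance of the obstruction studied in these works.

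\section{Conclusion}\label{sec:conclusion}

The utility bound of \textsc{Blink} follows from one linear bound on the posterior, together with the total mass of the prior. It holds as printed when no node is isolated, and each isolated node adds at most one to it. We have not addressed the problem, raised in~\cite{blink}, of tightening the bound for large privacy budgets.

\appendix

\section{Complete proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Condition on $\tilde d$. This fixes $p$ and, by independence, does not change the law of $\tilde A$.

Let $i\ne j$ and $A_{ij}=0$. Then $Y_{ij}$ has law $q'$, so the random variable
\[
x=p_{ij}\left(\frac{q(Y_{ij})}{q'(Y_{ij})}-1\right)>-1
\]
has mean $p_{ij}\sum_y\bigl(q(y)-q'(y)\bigr)=0$. Dividing the numerator and denominator of \eqref{eq:post} by $q'(Y_{ij})$ gives
\begin{equation}\label{eq:line}
P_{ij}=\frac{p_{ij}+x}{1+x}=p_{ij}+\frac{(1-p_{ij})\,x}{1+x}\le p_{ij}+(1-p_{ij})\,x,
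\end{equation}
because $x-\frac{x}{1+x}=\frac{x^2}{1+x}\ge0$. So this entry has expected error at most $p_{ij}$. An entry with $A_{ij}=1$ has error at most $1$, and a diagonal entry has none. Summing and using \eqref{eq:mass},
\[
\E\bigl[\norm{P-A}\bigm|\tilde d\,\bigr]\le\norm{A}+\sum_i\tilde d_i^+.
\]
Finally, $\tilde d_i^+\le\max(d_i,1)+\max(l_i,0)$. The terms $\max(d_i,1)$ sum to $\norm{A}+n_0$, and $\E\max(l_i,0)=1/(2\epsilon_d)$. Averaging over $\tilde d$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:isolated}}

\begin{proof}
Let $n=3$ and $A=0$. Clipping forces $\tilde d^+=(1,1,1)$, so $\beta=0$ solves \eqref{eq:mle}, and every MLE has $\norm{p}=3$. Each of the two reported bits has a likelihood ratio of at most $e^{\epsilon_a}$, so $q'\le e^{2\epsilon_a}q$. The denominator of \eqref{eq:post} is therefore at most $e^{2\epsilon_a}q(Y_{ij})$. Hence $P_{ij}\ge e^{-2\epsilon_a}p_{ij}$, and
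\[
\norm{P-A}\ge3e^{-2\epsilon_a}
\]
for every outcome. At $\epsilon=1$, $\delta=0.9$, this is $3e^{-0.2}\ge2.4$, while the right side of \eqref{eq:goal} is $5/3$.

At $\delta=1$ the error is at least $3$. A bound with $cn_0$ in place of $n_0$ would then give $3\le3/(2\epsilon)+3c$ for every $\epsilon>0$, which forces $c\ge1$.
\end{proof}

\end{document}
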